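# Sharp stability conditions for the explicit integration of structural reduced-order models with local reduced bases

Claude

*Autonomous unpublished manuscript*

Galerkin projection onto a fixed reduced basis never decreases the critical time step of the central difference method. This work determines how much of that guarantee survives when the displacement increments are taken from local bases that change during the simulation. We consider linear models with symmetric positive definite mass and stiffness matrices $\mathbf M,\mathbf K$ and a symmetric positive semi-definite damping matrix $\mathbf C$. We first prove that the integration is stable for all sequences of bases of a given reduced dimension if and only if $\Delta t^2\mathbf K+2\Delta t\,\mathbf C\preceq4\mathbf M$ and $\Delta t\,\mathbf K\preceq2\mathbf C$. For Rayleigh damping, the full-order time step is therefore inherited exactly when the damping ratio of the highest mode is at least $1/\sqrt8$. Without damping the critical time step is zero, and two bases already produce exponential growth from an open set of initial conditions. Next, we bound the undamped growth factor, sharply when the highest frequency is multiple, and find the largest step that the local eigenvalues can certify under Rayleigh damping. Finally, for undamped models with at least two distinct frequencies, we show that a linear, continuously differentiable rule for transferring the state between bases can be stable under arbitrary switching for at most one time step below the full-order limit. A transfer that depends on the time step restores stability.

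## 1. INTRODUCTION

Explicitly integrated reduced-order models (ROMs) owe part of their speed to large stable time steps. Bach, Song, Erhart and Duddeck [1] proved, for the central difference method with Rayleigh damping, that the critical time step of a Galerkin ROM is at least that of the full-order model (FOM), whatever the basis contains. Plana-Riu et al. [2] have since extended this analysis to incompressible flows. Both works use one global basis. In section 5.2 of [1] it is remarked that the local bases of Amsallem, Zahr and Farhat [3] can be treated analogously. This is true for each local basis on its own. A simulation, however, switches between them.

For first-order equations there are positive results on changing bases. Orthogonal projection between time-local bases does not increase the kinetic energy of an incompressible flow [4], and explicit low-rank schemes for parabolic problems are stable under a step restriction of the usual type [5]. For the wave equation, Grote, Lakkis and Santos [6] give a posteriori error bounds for the leapfrog method with mesh change, and note that its discrete energy is no longer conserved. It is also classical that switching between stable systems can cause instability [7], and that varying the step size can destabilize the leapfrog method [8]. As far as we are aware, the critical time step under changes of basis has not been determined.

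This work determines it for every linear model with symmetric positive definite mass and stiffness and symmetric positive semi-definite damping. For Rayleigh damping, the largest step that is stable for all sequences of bases is

$$\Delta t^{\mathrm{loc}}_{\mathrm{crit}}=\min\left\{\Delta t^{\mathrm{FOM}}_{\mathrm{crit}},\ \frac{4\xi}{\omega}\right\},\tag{1}$$

where $\omega$ is the highest frequency and $\xi$ its damping ratio (section 4). Above this value there are exponentially growing solutions, even if only one degree of freedom is discarded and all bases lie arbitrarily close to one fixed basis. Section 5 treats the undamped growth rate and steps chosen from the local eigenvalues. Sections 6 and 7 show that, without damping, the problem is removed neither by infrequent switching nor by a different choice of smooth, step-independent projection.

The sufficient conditions below use familiar energy arguments, which are credited where they appear. The main contribution is the set of matching lower bounds. Like the guarantee in [1], they concern the worst case over all bases.

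**Notation.**
Matrices and vectors are bold, $\mathbf u\cdot\mathbf v=\mathbf u^T\mathbf v$, and $|\cdot|$ is the Euclidean norm. We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semi-definite. Throughout, $\mathbf M,\mathbf K\in\mathbb R^{m\times m}$ are symmetric positive definite, $\mathbf C$ is symmetric positive semi-definite, and $\omega^2$ is the largest eigenvalue of $\mathbf M^{-1}\mathbf K$. The reduced dimension $k$ is any fixed integer with $1\le k\le m-1$.

## 2. NUMERICAL INTEGRATION WITH LOCAL REDUCED BASES

### 2.1. Central difference method

We use the scheme of [1], with a constant step and with the damping force evaluated at the previous half step. External loads are set to zero. As in [3], the reduced basis approximates the increment of the solution. If $\mathbf V_n\in\mathbb R^{m\times k}$ is the basis at step $n$, then $\mathbf x^{n+1}-\mathbf x^n\in\operatorname{range}\mathbf V_n$ and

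$$\mathbf V_n^T\left(\mathbf M\frac{\mathbf x^{n+1}-2\mathbf x^n+\mathbf x^{n-1}}{\Delta t^2}+\mathbf C\frac{\mathbf x^n-\mathbf x^{n-1}}{\Delta t}+\mathbf K\mathbf x^n\right)=\mathbf 0.\tag{2}$$

For a constant basis this is the ROM of [1]. The usual selection rule attaches a centroid to each basis and takes the basis whose centroid is nearest to $\mathbf x^n$.

In the time-continuous counterpart of (2), a switch leaves the displacement unchanged and projects the velocity $\mathbf M$-orthogonally. The mechanical energy then never increases. Any instability of (2) is thus caused by the time discretization.

### 2.2. Scaled equations

Replace $\mathbf x$ by $\mathbf M^{1/2}\mathbf x$, and put

$$\mathbf S=\Delta t^2\,\mathbf M^{-1/2}\mathbf K\mathbf M^{-1/2},\qquad\mathbf D=\Delta t\,\mathbf M^{-1/2}\mathbf C\mathbf M^{-1/2},\qquad\mathbf B=\mathbf I-\mathbf D.$$

With $\mathcal V_n=\operatorname{range}(\mathbf M^{1/2}\mathbf V_n)$, the scheme becomes

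$$\mathbf d^n:=\mathbf x^{n+1}-\mathbf x^n\in\mathcal V_n,\qquad\mathbf r^n:=\mathbf d^n-\mathbf B\mathbf d^{n-1}+\mathbf S\mathbf x^n\perp\mathcal V_n.\tag{3}$$

Equivalently, $\mathbf d^n$ is the orthogonal projection of $\mathbf B\mathbf d^{n-1}-\mathbf S\mathbf x^n$ onto $\mathcal V_n$. The initial data are $\mathbf x^0$ and $\mathbf d^{-1}$. Up to a constant factor, the mechanical energy is

$$E_n=|\mathbf d^{n-1}|^2+\mathbf x^n\cdot\mathbf S\mathbf x^n.$$

## 3. LINEAR STABILITY THEORY

### 3.1. Stability under switching

**Definition.** *A family of subspaces is stable at the step $\Delta t$ if there is a constant $\Gamma$ such that $E_n\le\Gamma E_0$ for all $n$, all initial data and all sequences $(\mathcal V_n)$ from the family.*

**Lemma 3.1.** *(Admissible trajectories) A sequence $(\mathbf x^n)$ solves (3) for some $k$-dimensional subspaces if and only if $\mathbf d^n\cdot\mathbf r^n=0$ for all $n$.*

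*Proof.* Necessity is immediate. Conversely, $(\mathbf r^n)^\perp$ contains $\mathbf d^n$ and has dimension at least $m-1\ge k$. It therefore has a $k$-dimensional subspace containing $\mathbf d^n$. □

When considering a single step we write $\mathbf u=\mathbf d^{n-1}$ and $\mathbf v=\mathbf d^n$. The relation $\mathbf v\cdot\mathbf r^n=0$ then gives

$$\mathbf x^{n+1}\cdot\mathbf S\mathbf x^{n+1}-\mathbf x^n\cdot\mathbf S\mathbf x^n=-2|\mathbf v|^2+2\,\mathbf v\cdot\mathbf B\mathbf u+\mathbf v\cdot\mathbf S\mathbf v.\tag{4}$$

### 3.2. A fixed basis

We recall the classical energy argument (cf. [9]). Define

$$\mathbf N=\mathbf I-\tfrac12\mathbf D-\tfrac14\mathbf S,\qquad\bar{\mathbf x}^n=\tfrac12(\mathbf x^{n-1}+\mathbf x^n),\qquad\mathcal E_n=\bar{\mathbf x}^n\cdot\mathbf S\bar{\mathbf x}^n+\mathbf d^{n-1}\cdot\mathbf N\mathbf d^{n-1}.$$

If $\mathbf u$ and $\mathbf v$ both lie in $\mathcal V_n$, then $(\mathbf u+\mathbf v)\cdot\mathbf r^n=0$, which expands to

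$$\mathcal E_{n+1}-\mathcal E_n=-\tfrac12(\mathbf u+\mathbf v)\cdot\mathbf D(\mathbf u+\mathbf v)\le0.\tag{5}$$

A single subspace $\mathcal V$ is therefore stable if $\mathbf N$ is positive definite on it.

Suppose instead that $\mathbf N$ has a negative direction in $\mathcal V$. The form $(\zeta-1)^2\mathbf I+(\zeta-1)\mathbf D+\zeta\mathbf S$ equals $4\mathbf N$ at $\zeta=-1$ and is positive definite as $\zeta\to-\infty$. Its restriction to $\mathcal V$ is thus singular for some $\zeta<-1$, which yields a growing solution $\mathbf x^n=\zeta^n\mathbf x^0$.

Hence $\Delta t_{\mathrm{crit}}(\mathcal V)$ is the step at which $\mathbf N$ loses definiteness on $\mathcal V$. It is at least $\Delta t^{\mathrm{FOM}}_{\mathrm{crit}}=\Delta t_{\mathrm{crit}}(\mathbb R^m)$.

## 4. CRITICAL TIME STEP FOR LOCAL REDUCED BASES

The analysis rests on the two conditions

$$\text{(a)}\quad\Delta t\,\mathbf K\preceq2\mathbf C,\qquad\qquad\text{(b)}\quad\Delta t^2\mathbf K+2\Delta t\,\mathbf C\preceq4\mathbf M.\tag{6}$$

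Condition (b) says that $\Delta t\le\Delta t^{\mathrm{FOM}}_{\mathrm{crit}}$. With $\mathbf P=\mathbf I-\frac12\mathbf S$, the conditions read $\mathbf P-\mathbf B\succeq\mathbf 0$ and $\mathbf P+\mathbf B\succeq\mathbf 0$, respectively.

### 4.1. An energy common to all bases

Scalar versions of (a) are known as the passivity condition for a sampled spring [10], and as the descent condition for the heavy-ball method [11, 12]. The next proof is a matrix version of the descent argument in [11, 12].

**Theorem 4.1.** *(Sufficiency) If (a) and (b) hold, the family of all subspaces is stable.*

*Proof.* Let $H_n=\mathbf x^n\cdot\mathbf S\mathbf x^n+\mathbf d^{n-1}\cdot\mathbf P\mathbf d^{n-1}$. By (4),

$$\begin{aligned}H_{n+1}-H_n&=-\mathbf v\cdot\mathbf P\mathbf v-\mathbf u\cdot\mathbf P\mathbf u+2\,\mathbf v\cdot\mathbf B\mathbf u\\&=-\tfrac12(\mathbf u+\mathbf v)\cdot(\mathbf P-\mathbf B)(\mathbf u+\mathbf v)-\tfrac12(\mathbf u-\mathbf v)\cdot(\mathbf P+\mathbf B)(\mathbf u-\mathbf v)\le0.\end{aligned}$$

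Adding the two conditions gives $\mathbf P\succeq\mathbf 0$. Therefore $\mathbf x^n\cdot\mathbf S\mathbf x^n\le H_0\le E_0$ for all $n\ge0$. Since $\mathbf S$ is positive definite, this also bounds the increments. □

### 4.2. Construction of growing solutions

The construction superposes a small oscillation in a direction $\mathbf z$ on a static deflection $\mathbf y$. Tilting the basis slightly towards $\mathbf y$ at the right moments increases the deflection by a fixed factor in every cycle.

**Theorem 4.2.** *(Necessity) Suppose that (a) or (b) fails. Then there are an integer $p\ge2$ and a $k$-dimensional subspace $\mathcal V$ with the following property. Every neighbourhood of $\mathcal V$ contains $p$ subspaces of dimension $k$ whose cyclic use in (3) produces an exponentially growing solution. Along this solution, the subspaces are selected by a nearest-centroid rule.*

*Proof.* For a unit vector $\mathbf z$ let $\mu=\mathbf z\cdot\mathbf S\mathbf z$ and $c=\mathbf z\cdot\mathbf D\mathbf z$. We can choose $\mathbf z$ and $p$ such that

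$$\gamma:=\frac\mu2-1+(1-c)\cos\frac{2\pi}p>0.\tag{7}$$

Indeed, if (a) fails, take $\mathbf z$ with $\mu/2>c$ and $p$ large. If (b) fails, take $\mathbf z$ with $\mu/2+c>2$ and $p=2$.

Choose $\mathbf y$ with $\mathbf y\cdot\mathbf S\mathbf z=0$ and $\mathbf y\cdot\mathbf S\mathbf y=1$. Let $s_n=\cos(2\pi n/p+\varphi_0)$, with $\varphi_0$ chosen so that $s_0,\dots,s_{p-1}$ are distinct. Put $\delta_n=s_{n+1}-s_n\ne0$.

*The trajectory.* For small $a>0$ and an unknown $p$-periodic sequence $g=(g_n)$, set

$$\mathbf x^n=t_n(\mathbf y+as_n\mathbf z),\qquad t_{n+1}=(1+a^2g_n)t_n,\qquad t_0=1.$$

Then $\mathbf d^n=at_n\mathbf e_n$, where $\mathbf e_n=\delta_n\mathbf z+ag_n(\mathbf y+as_{n+1}\mathbf z)$. Since $\mathbf e_n\cdot\mathbf S\mathbf y=ag_n$,

$$\frac{\mathbf d^n\cdot\mathbf r^n}{a^2t_n^2}=g_n+\mathbf e_n\cdot\left(\mathbf e_n-\frac{\mathbf B\mathbf e_{n-1}}{1+a^2g_{n-1}}+s_n\mathbf S\mathbf z\right)=:F_n(g,a).$$

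The functions $F_n$ are $p$-periodic in $n$ and smooth near $a=0$, where

$$F_n(g,0)=g_n+\delta_n^2-(1-c)\delta_n\delta_{n-1}+\mu s_n\delta_n.$$

At $a=0$ the Jacobian with respect to $(g_0,\dots,g_{p-1})$ is the identity. The implicit function theorem thus gives a smooth solution $g(a)$ of $F_0=\dots=F_{p-1}=0$.

*Growth.* In sums over one period, telescoping $s_{n+1}^2-s_n^2$ gives $\sum s_n\delta_n=-\frac12\sum\delta_n^2$. The recurrence $\delta_{n+1}+\delta_{n-1}=2\cos(2\pi/p)\,\delta_n$ gives $\sum\delta_n\delta_{n-1}=\cos(2\pi/p)\sum\delta_n^2$. Consequently

$$\sum g_n(0)=\gamma\sum\delta_n^2>0.$$

For small $a$ we obtain $\mathbf x^{n+p}=\Lambda\mathbf x^n$ with $\Lambda=\prod_{j=0}^{p-1}(1+a^2g_j(a))>1$.

*The subspaces.* As $k-1\le m-2$, there is a $(k-1)$-dimensional subspace $\mathcal W$ orthogonal to $\mathbf z$ and $\mathbf S\mathbf y$. Put $\mathcal V=\operatorname{span}(\mathbf z)\oplus\mathcal W$. Let $\mathcal V_n$ be spanned by $\mathbf e_n$ and the orthogonal projection of $\mathcal W$ onto $(\mathbf r^n)^\perp$. These subspaces are $p$-periodic and satisfy (3). As $a\to0$, we have $\mathbf e_n\to\delta_n\mathbf z$ and $\mathbf r^n/t_n\to\mathbf S\mathbf y$. Hence $\mathcal V_n$ has dimension $k$ for small $a$ and converges to $\mathcal V$.

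*The centroids.* The unit vectors $\mathbf c_n=\mathbf x^n/|\mathbf x^n|$ are $p$-periodic, and distinct within a period because the $s_n$ are. Among them, $\mathbf c_n$ is strictly nearest to $\mathbf x^n$. The same argument applies to any other norm induced by an inner product. □

Because the centroids have equal norm, the selection rule is invariant under positive scaling. The growing solution can therefore start arbitrarily close to the state of rest.

### 4.3. Local reduced-order model stability theorem

Theorems 4.1 and 4.2 combine to give the central result.

**Theorem 4.3.** *(Central difference stability time step for local bases) The family of all $k$-dimensional subspaces is stable if and only if both conditions (6) hold. In particular:*

- *For Rayleigh damping $\mathbf C=a_1\mathbf M+a_2\mathbf K$ with $a_1,a_2\ge0$, it is stable if and only if*

$$\Delta t\le\Delta t^{\mathrm{loc}}_{\mathrm{crit}}=\frac2\omega\min\left\{\sqrt{1+\xi^2}-\xi,\ 2\xi\right\},\qquad\xi=\frac{a_1}{2\omega}+\frac{a_2\omega}2.\tag{8}$$

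- *The value (8) equals $\Delta t^{\mathrm{FOM}}_{\mathrm{crit}}$ if and only if $\xi\ge1/\sqrt8$.*
- *No damping matrix permits a step larger than $\sqrt2/\omega$.*

*Proof.* Only the particular statements remain. For Rayleigh damping, both conditions are most restrictive for the highest mode. There they read $\Delta t\,\omega\le4\xi$ and $(\Delta t\,\omega)^2+4\xi\Delta t\,\omega\le4$, which gives (8). The inequality $2\xi\ge\sqrt{1+\xi^2}-\xi$ is equivalent to $8\xi^2\ge1$. Finally, inserting (a) into (b) gives $\Delta t^2\mathbf K\preceq2\mathbf M$. □

Inheritance of the FOM step thus requires about 35% of critical damping in the highest mode. With 2% damping in that mode, the guaranteed step is about 4% of the FOM step.

## 5. GROWTH RATE AND ENLARGED TIME STEPS

### 5.1. Growth rate without damping

The next theorem measures the strength of the instability. As in the analysis of optimization methods by quadratic constraints [13], the proof combines the relation $\mathbf d^n\cdot\mathbf r^n=0$ with a quadratic Lyapunov function.

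**Theorem 5.1.** *(Worst-case amplification) Let $\mathbf C=\mathbf 0$ and $\theta=\omega\Delta t\le2$. Put*

$$\alpha=\sqrt2-1,\qquad\rho=\left(1-\alpha^2\theta^2\right)^{-1/2}.$$

*Every solution of (3) satisfies $E_n\le11\,\rho^{2n}E_0$. If $\omega^2$ is a multiple eigenvalue, then some sequence of $k$-dimensional subspaces has a nonzero solution with $E_n=\rho^{2n}E_0$.*

*Proof.* Work in an orthonormal eigenbasis of $\mathbf S$. For a coordinate with eigenvalue $\mu\le\theta^2$, define

$$t=1-\alpha^2\mu,\qquad w(x,u)=u^2-2\alpha\mu\,ux+\mu x^2.$$

Since $1-2\alpha=\alpha^2$, we have $w(x+v,v)=(2-t)v^2+2\mu(1-\alpha)xv+\mu x^2$. Expansion now verifies the identity

$$w(x+v,v)-\frac{w(x,u)}t+\frac{(tv-u+\alpha\mu x)^2}t=2v(v-u+\mu x).\tag{9}$$

Moreover, $w(x,u)$ lies between $(1-\alpha\theta)(u^2+\mu x^2)$ and $(1+\alpha\theta)(u^2+\mu x^2)$, and $\alpha\theta<1$.

Let $W_n$ be the sum of $w$ over the coordinates of $(\mathbf x^n,\mathbf d^{n-1})$. The right-hand sides of (9) sum to $2\,\mathbf d^n\cdot\mathbf r^n=0$. As $w\ge0$ and $0<1/t\le\rho^2$, it follows that $W_{n+1}\le\rho^2W_n$. The upper bound follows from $(1+2\alpha)/(1-2\alpha)<11$.

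For sharpness, identify a plane of eigenvectors for $\mu=\theta^2$ with $\mathbb C$. The polynomial

$$t\zeta^2-(t+1-\alpha\mu)\zeta+1$$

has discriminant $2\alpha\mu(\alpha\mu-2)<0$. A root $\zeta$ therefore satisfies $|\zeta|^2=1/t=\rho^2$. For $\mathbf x^n=\zeta^n$, the squared term in (9) vanishes in both coordinates. Rotational invariance gives $W_{n+1}=W_n/t$ and $E_{n+1}=\rho^2E_n$. Summing (9) over the two coordinates yields $\mathbf d^n\cdot\mathbf r^n=0$, and lemma 3.1 supplies the subspaces. □

**Corollary 5.2.** *Fix $T>0$. Consider a sequence of undamped models, each with a multiple highest frequency, and steps $\Delta t\le\min\{T,2/\omega\}$. Then $E_n/E_0$ is bounded for $n\Delta t\le T$, uniformly over the models, the bases and the initial data, if and only if $\omega^2\Delta t$ is bounded.*

*Proof.* We have $\alpha^2\theta^2\le\log\rho^2\le\alpha^2\theta^2/(1-4\alpha^2)$. The number of steps lies between $T/(2\Delta t)$ and $T/\Delta t$. □

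As an example, let a uniform guitar string, similar to the one in [1], vibrate in both transverse directions. Every frequency is then double, and $\omega$ is of order $1/\Delta x$. At 90% of the FOM critical step, the worst-case amplitude grows by a factor $\rho\approx1.50$ per step. A mesh-independent bound for all sequences of bases requires $\Delta t=O(\Delta x^2)$, in place of the usual $\Delta t=O(\Delta x)$.

### 5.2. Time steps computed from the local eigenvalues

The speed-up discussed in [1] comes from choosing the step according to the reduced eigenvalues, which may be far below $\omega^2$. Call a subspace *$\Omega$-bounded* if its largest reduced eigenvalue is at most $\Omega^2$. Under Rayleigh damping, the formula of [1] for one such subspace gives the step

$$\Delta t_\Omega=\frac2\Omega\left(\sqrt{1+\xi_\Omega^2}-\xi_\Omega\right),\qquad\xi_\Omega=\frac{a_1}{2\Omega}+\frac{a_2\Omega}2.$$

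**Theorem 5.3.** *(Largest step certified by local eigenvalues) Fix $k\ge1$, $a_1,a_2\ge0$ and $\Omega,\Delta t>0$. The family of $k$-dimensional $\Omega$-bounded subspaces is stable in every model with $\mathbf C=a_1\mathbf M+a_2\mathbf K$ if and only if*

$$\Delta t\le\min\left\{\Delta t_\Omega,\ \frac{2a_1}{\Omega^2}-2a_2\right\}.\tag{10}$$

*If (10) fails, exponential growth occurs in some model with at most two such subspaces.*

*Proof.* Put $\theta=\Omega\Delta t$ and $\beta=|1-a_1\Delta t|+a_2\Omega^2\Delta t$. Resolving the absolute value shows that (10) is equivalent to $2\beta+\theta^2\le2$.

Assume (10). For $n\ge1$, each of $\mathbf u$ and $\mathbf v$ lies in an $\Omega$-bounded subspace. Thus $\mathbf v\cdot\mathbf S\mathbf v\le\theta^2|\mathbf v|^2$, and the Cauchy–Schwarz inequality gives $|\mathbf v\cdot\mathbf S\mathbf u|\le\theta^2|\mathbf u||\mathbf v|$. Since $\mathbf B=(1-a_1\Delta t)\mathbf I-(a_2/\Delta t)\mathbf S$, we obtain $|\mathbf v\cdot\mathbf B\mathbf u|\le\beta|\mathbf u||\mathbf v|$. The right-hand side of (4) is then at most

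$$(\beta+\theta^2-2)|\mathbf v|^2+\beta|\mathbf u|^2\le\beta|\mathbf u|^2-\beta|\mathbf v|^2.$$

Hence $\mathbf x^n\cdot\mathbf S\mathbf x^n+\beta|\mathbf d^{n-1}|^2$ does not increase for $n\ge1$. The first step is bounded uniformly over all subspaces, so the family is stable.

If $\Delta t>\Delta t_\Omega$, a single subspace with reduced eigenvalue $\Omega^2$ is unstable by section 3.2. It remains to treat $\Delta t>2a_1/\Omega^2-2a_2$, which means

$$b+\tfrac12\theta^2>1,\qquad b:=1-a_1\Delta t+a_2\Omega^2\Delta t.\tag{11}$$

Take $m=2$, $k=1$ and a small $\varepsilon>0$. Let $\mathbf S=\operatorname{diag}(\varepsilon,\kappa)$, where $\kappa>0$ is defined by $\varepsilon\cos^2\varepsilon+\kappa\sin^2\varepsilon=\theta^2$. The lines spanned by $\mathbf z_\pm=(\cos\varepsilon,\pm\sin\varepsilon)$ both have reduced eigenvalue $\Omega^2$. For $\zeta>1$, set

$$\mathbf x^n=\zeta^n\left(\frac{\cos\varepsilon}{\zeta-1},\ -\frac{(-1)^n\sin\varepsilon}{\zeta+1}\right).$$

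The increments $\mathbf d^n=\zeta^n(\cos\varepsilon,(-1)^n\sin\varepsilon)$ alternate between the two lines, and

$$\frac{\mathbf d^n\cdot\mathbf r^n}{\zeta^{2n}}=1-\frac{\mathbf z_+\cdot\mathbf B\mathbf z_-}{\zeta}+\frac{\varepsilon\cos^2\varepsilon}{\zeta-1}-\frac{\kappa\sin^2\varepsilon}{\zeta+1}=:f_\varepsilon(\zeta).$$

As $\varepsilon\to0$, $f_\varepsilon(\zeta)$ tends to $1-b/\zeta-\theta^2/(\zeta+1)$. By (11), this limit is negative at some $\zeta_0>1$. Fix $\varepsilon$ with $f_\varepsilon(\zeta_0)<0$. Since $f_\varepsilon(\zeta)\to1$ as $\zeta\to\infty$, there is a root $\zeta>1$, and hence a growing solution.

For $k>1$, append $k-1$ decoupled modes of frequency $\Omega$ to the model and to both subspaces. □

Stiffness-proportional damping enters (10) with a negative sign. With $a_1=0$, no positive step can be certified from the bound $\Omega$ alone.

## 6. INSTABILITY WITH TWO CLUSTERS

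The preceding constructions change the basis at every step and follow one particular trajectory. Neither feature is needed for the instability.

Let $\mathbf C=\mathbf 0$ and $\Delta t<2/\omega$. Take orthonormal eigenvectors $\mathbf z,\mathbf y$ of $\mathbf S$ with eigenvalues $\mu,\nu$, and let $\mathcal W$ be spanned by $k-1$ further orthonormal eigenvectors. For $a>0$ define

$$\mathcal V_\sigma=\operatorname{span}(\mathbf z-\sigma a\mathbf y)\oplus\mathcal W,\qquad\sigma=\pm1,$$

with centroids $\sigma\mathbf z$. The nearest-centroid rule selects $\sigma_n=\operatorname{sign}(\mathbf z\cdot\mathbf x^n)$.

Write $\mu=2-2\cos\varphi$ with $0<\varphi<\pi$, and fix an integer $J$ with $\pi<J\varphi<2\pi$. Such an integer exists because $\pi/\varphi>1$. A run of $J$ steps lasts more than half a period of the discrete mode $\mathbf z$, which may be the fundamental mode.

**Theorem 6.1.** *(Two clusters) In this setting, for every sufficiently small $a>0$, there is a nonempty open cone of initial data for which the nearest-centroid rule switches exactly every $J$ steps and the solution grows exponentially. For each such $a$, the conclusion persists under sufficiently small Rayleigh damping.*

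*Proof.* The components orthogonal to $\mathbf z$ and $\mathbf y$ decouple and do not affect the selection. In the remaining plane, write

$$\mathbf x^n=as_n\mathbf z+Y_n\mathbf y,\qquad\mathbf d^n=a\delta_n(\mathbf z-\sigma_na\mathbf y),\qquad\varepsilon=a^2<1.$$

Then (3) becomes

$$\begin{aligned}(1+\varepsilon)\delta_n&=(1+\varepsilon\sigma_n\sigma_{n-1})\delta_{n-1}-\mu s_n+\sigma_n\nu Y_n,\\s_{n+1}&=s_n+\delta_n,\qquad Y_{n+1}=Y_n-\varepsilon\sigma_n\delta_n.\end{aligned}\tag{12}$$

Prescribe for the moment $\sigma_{-1}=-1$ and $\sigma_0=\dots=\sigma_{J-1}=1$. An arbitrary initial increment is covered by setting $\delta_{-1}=\mathbf d^{-1}\cdot(\mathbf z-a\mathbf y)/(a(1-\varepsilon))$, because only this inner product enters the first step. Define the linear map

$$\mathbf L_\varepsilon:(s_0,\delta_{-1},Y_0)\mapsto(-s_J,-\delta_{J-1},Y_J).$$

System (12) is invariant under a simultaneous sign change of $s$, $\delta$ and $\sigma$. The powers of $\mathbf L_\varepsilon$ therefore describe switching every $J$ steps.

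At $\varepsilon=0$, the variable $Y_n$ is constant, and $\mathbf L_0$ has the eigenvalue $1$ and the non-real pair $-e^{\pm iJ\varphi}$. With $Y_n=\mu/\nu$, one solution is

$$s_n=1-\frac{\cos\big((n-\frac{J-1}2)\varphi\big)}{\cos(J\varphi/2)\cos(\varphi/2)},\qquad-1\le n\le J.$$

Put $s_*=-\tan(J\varphi/2)\tan(\varphi/2)>0$. Then $s_0=s_{J-1}=s_*$ and $s_{-1}=s_J=-s_*$, so $\mathbf L_0$ fixes $(s_*,2s_*,\mu/\nu)$. Since $\cos(J\varphi/2)<0$ and $(J-1)\varphi/2<\pi$, we also have $s_n\ge s_*$ for $0\le n<J$.

For small $\varepsilon>0$, the simple eigenvalue $1$ continues to a real eigenvalue $\lambda$ near $1$. Its eigenvector $\mathbf w$ still satisfies

$$Y_0>0,\qquad s_0,\dots,s_{J-1}>0.\tag{13}$$

Summing the last equation of (12) along this eigenvector gives

$$(\lambda-1)Y_0=\varepsilon(s_0-s_J)=\varepsilon(1+\lambda)s_0>0.$$

Hence $\lambda>1$. Each step of (12) is an update of $\delta$ followed by a shear, so $\det\mathbf L_\varepsilon=(1-\varepsilon)/(1+\varepsilon)<1$. The other two eigenvalues remain complex conjugate, and thus have modulus below one.

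It follows that $\lambda^{-j}\mathbf L_\varepsilon^j\mathbf w'$ stays close to $\mathbf w$ for all $j\ge0$ whenever $\mathbf w'$ is sufficiently close to $\mathbf w$. The strict inequalities (13) then hold in every run of $J$ steps. By induction, the nearest-centroid rule produces exactly the prescribed signs, and $Y_{jJ}$ grows like $\lambda^j$. Positive multiples of these data form the required cone.

Rayleigh damping preserves the decoupling and the sign symmetry, and changes $\mathbf L_\varepsilon$ continuously. The inequalities for the eigenvalues and those in (13) are strict, so they persist. □

## 7. INFLUENCE OF THE TRANSFER BETWEEN BASES

### 7.1. A barrier for smooth linear transfers

One might hope to remove the instability by treating the state differently at a switch. To cover such modifications, let $\mathcal X(\mathcal V)$ be the space of states $(\mathbf x^{n-1},\mathbf x^n)$ belonging to a subspace $\mathcal V$. We allow either of the two usual conventions:

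$$\mathcal X(\mathcal V)=\{(\mathbf x,\mathbf x'):\mathbf x'-\mathbf x\in\mathcal V\}\qquad\text{or}\qquad\mathcal X(\mathcal V)=\mathcal V\times\mathcal V.$$

**Definition.** *A smooth linear transfer assigns a linear map $\mathbf T(\mathcal V',\mathcal V):\mathcal X(\mathcal V)\to\mathcal X(\mathcal V')$ to each pair of $k$-dimensional subspaces. The map depends continuously differentiably on the pair, and $\mathbf T(\mathcal V,\mathcal V)=\mathbf I$.*

The transfer is applied at each switch, and the fixed-basis scheme is used between switches. Stability again means a uniform bound $E_n\le\Gamma E_0$, now for initial states in $\mathcal X(\mathcal V_0)$.

The transfer may depend on $\mathbf M$ and $\mathbf K$ in any way. Examples are the undamped scheme (2), mass-orthogonal projection of the whole state, and stiffness-orthogonal projection of the displacement combined with mass-orthogonal projection of the velocity. As maps of displacement pairs, none of these depends on $\Delta t$.

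**Theorem 7.1.** *(Transfer barrier) Let $\mathbf C=\mathbf 0$, and suppose that $\mathbf K$ is not a multiple of $\mathbf M$. Fix any $J\ge1$, and admit all sequences in which each subspace is kept for at least $J$ steps. A given smooth linear transfer is then stable for at most one $\Delta t\in(0,2/\omega)$.*

*Proof.* We may assume $\mathbf M=\mathbf I$. Choose orthonormal eigenvectors $\mathbf z,\mathbf y$ of $\mathbf K$ with different eigenvalues, and let $\mathcal W$ be spanned by $k-1$ further orthonormal eigenvectors. Set

$$\mathbf q(\psi)=\mathbf z\cos\psi+\mathbf y\sin\psi,\qquad\mathcal V(\psi)=\operatorname{span}(\mathbf q)\oplus\mathcal W,\qquad\mu(\psi)=\mathbf q\cdot\mathbf K\mathbf q.$$

Take a compact interval $I=[\psi_0,\psi_1]$ of positive length on which $\mu$ is strictly monotone and avoids the eigenvalues of $\mathbf K$ on $\mathcal W$. Use coordinates on $\mathcal X(\mathcal V(\psi))$ that depend smoothly on $\psi$.

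*The fixed-basis step.* Let $\mathbf A_h(\psi)$ be the amplification matrix on $\mathcal X(\mathcal V(\psi))$ for a step $h<2/\omega$. The state space is the direct sum of

$$\mathcal Q=\operatorname{span}\{(\mathbf q,\mathbf 0),(\mathbf 0,\mathbf q)\},\qquad\mathcal Q'=\{(\mathbf x,\mathbf x')\in\mathcal X(\mathcal V(\psi)):\mathbf q\cdot\mathbf K\mathbf x=\mathbf q\cdot\mathbf K\mathbf x'=0\}.$$

Both summands are independent of $h$. They are invariant because $\mathbf K\mathbf q\perp\mathcal W$. On $\mathcal Q$, the eigenvalues are the non-real pair $e^{\pm i\varphi}$ with $2-2\cos\varphi=h^2\mu$. The space $\mathcal Q'$ consists of the oscillators in $\mathcal W$ and, under the first convention, of fixed states $(\mathbf x,\mathbf x)$ with $\mathbf K\mathbf x\perp\mathcal V(\psi)$.

Thus $\mathbf A_h(\psi)$ is diagonalizable with eigenvalues of modulus one, and its spectra on $\mathcal Q$ and $\mathcal Q'$ are disjoint. By simultaneous Diophantine approximation, each of $\mathbf I$, $\mathbf A_h(\psi)$ and $\mathbf A_h(\psi)^{-1}$ is a limit of powers $\mathbf A_h(\psi)^n$ with $n\ge J$.

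*Repeated small transfers.* Uniformly on $I$, we have $\mathbf T(\psi+\eta,\psi)=\mathbf I+\eta\mathbf Z(\psi)+o(\eta)$ with $\mathbf Z$ continuous. Let $\mathbf R$ solve $\mathbf R'=\mathbf Z\mathbf R$ with $\mathbf R(\psi_0)=\mathbf I$. By the convergence of Euler's method, products of transfers along increasingly fine partitions from $\psi$ to $\psi'$ converge to $\mathbf R(\psi')\mathbf R(\psi)^{-1}$. This holds in either direction.

*An invariant inner product.* Suppose that the transfer is stable at $h$. Between any two transfers we may wait at least $J$ steps in such a way that the resulting power approximates $\mathbf I$ or $\mathbf A_h^{\pm1}$. Pass to the limit first in these waiting times and then in the partitions. This shows that all finite products of the matrices

$$\mathbf R(\psi)^{-1}\mathbf A_h(\psi)^{\pm1}\mathbf R(\psi),\qquad\psi\in I,$$

are limits of admissible solution operators. They therefore form a bounded group. Averaging over its compact closure gives an invariant inner product, with Gram matrix $\mathbf G_h$. Consequently $\mathbf A_h(\psi)$ preserves

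$$\mathbf G_h(\psi)=\mathbf R(\psi)^{-T}\mathbf G_h\mathbf R(\psi)^{-1}.\tag{14}$$

As their spectra are disjoint, $\mathcal Q$ and $\mathcal Q'$ are orthogonal for $\mathbf G_h(\psi)$. On $\mathcal Q$, the map is similar to a rotation by $\varphi\in(0,\pi)$, so its invariant quadratic form is unique up to a factor. By (5), in midpoint and increment coordinates this form is

$$c_h(\psi)\left[h^2\mu\,\bar x^2+\left(1-\tfrac14h^2\mu\right)d^2\right],\qquad c_h(\psi)>0.\tag{15}$$

*Two time steps.* Suppose that the transfer is also stable at $h'\ne h$. The matrix $\mathbf R$ is the same for both steps. By (14), the eigenvalues of $\mathbf G_h(\psi)^{-1}\mathbf G_{h'}(\psi)$ do not depend on $\psi$. By (15), the quotient of two of them is

$$\frac{h'^2}{h^2}\cdot\frac{4-h^2\mu(\psi)}{4-h'^2\mu(\psi)}.$$

This expression can therefore take only finitely many values on $I$. But it is an injective function of $\mu$, and $\mu$ is strictly monotone. This is a contradiction. □

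### 7.2. A transfer that restores the critical time step

The proof suggests the remedy: the transfer should respect the step-dependent energy $\mathcal E$ of section 3.2.

**Algorithm 1** Transfer from $\mathcal V$ to $\mathcal V'$

**Input:** A state $(\mathbf x^{n-1},\mathbf x^n)\in\mathcal X(\mathcal V)$.

1. Form $\bar{\mathbf x}=(\mathbf x^{n-1}+\mathbf x^n)/2$ and $\mathbf u=\mathbf x^n-\mathbf x^{n-1}$.
2. Choose $\hat{\mathbf u}\in\mathcal V'$ with $\hat{\mathbf u}\cdot\mathbf N\hat{\mathbf u}\le\mathbf u\cdot\mathbf N\mathbf u$.
3. Under the convention $\mathcal X(\mathcal V)=\mathcal V\times\mathcal V$, replace $\bar{\mathbf x}$ by its $\mathbf S$-orthogonal projection onto $\mathcal V'$.

**Output:** The state $(\bar{\mathbf x}-\hat{\mathbf u}/2,\ \bar{\mathbf x}+\hat{\mathbf u}/2)\in\mathcal X(\mathcal V')$.

**Theorem 7.2.** *(Restored stability) For any $\mathbf C\succeq\mathbf 0$, algorithm 1 gives $E_n\le\Gamma E_0$ under arbitrary switching in each of the following cases.*

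- *All subspaces are admitted, $\Delta t<\Delta t^{\mathrm{FOM}}_{\mathrm{crit}}$, and $\hat{\mathbf u}$ is the $\mathbf N$-orthogonal projection of $\mathbf u$ onto $\mathcal V'$. This is a smooth linear transfer.*
- *Finitely many subspaces $\mathcal V_i$ are admitted, $\Delta t<\min_i\Delta t_{\mathrm{crit}}(\mathcal V_i)$, and*

$$\hat{\mathbf u}=\min\left\{1,\ \sqrt{\frac{\mathbf u\cdot\mathbf N\mathbf u}{\mathbf p\cdot\mathbf N\mathbf p}}\right\}\mathbf p,$$

  *where $\mathbf p$ is the orthogonal projection of $\mathbf u$ onto $\mathcal V'$, and $\hat{\mathbf u}=\mathbf 0$ if $\mathbf p=\mathbf 0$. This transfer is in general nonlinear.*

*Proof.* In both cases $\mathbf N$ is uniformly positive definite on the admitted subspaces. Hence $\mathcal E$ and $E$ are uniformly equivalent on their state spaces. Both choices of $\hat{\mathbf u}$ satisfy step 2, so no transfer increases $\mathcal E$. By (5), no time step increases it either. □

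The first case shows that the single exceptional step in theorem 7.1 can occur and can be prescribed. The step bound in the second case cannot be enlarged, since the simulation may remain in any one subspace.

## 8. CONCLUSIONS

For the linear symmetric models considered here, the basis-independent time step guarantee of [1] extends to the local-basis scheme (2) exactly when $\Delta t\,\mathbf K\preceq2\mathbf C$ holds in addition. Neither a large reduced dimension nor closeness of the bases weakens this requirement. Without damping, two clusters with infrequent switching already produce exponential growth. Unless all frequencies coincide, no step-independent smooth linear transfer is stable under arbitrary switching on an interval of time steps below the undamped FOM limit. A transfer built on the discrete energy keeps solutions bounded at every step below the smallest local critical step.

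These are worst-case statements. They do not show how often trained bases become unstable in practice, and the growth in theorems 4.2 and 6.1 is slow when the bases are close. Since linear models are special cases of nonlinear ones, the examples also limit any general guarantee for nonlinear ROMs. The stability bounds themselves are proved only for linear models without hyper reduction, and they do not address accuracy.

---

[1] C. Bach, L. Song, T. Erhart, F. Duddeck. Stability conditions for the explicit integration of projection based nonlinear reduced-order and hyper reduced structural mechanics finite element models. arXiv:1806.11404; 2018.

[2] J. Plana-Riu, H. Rosenberger, B. Sanderse, F. X. Trias. Stable self-adaptive timestepping for Reduced Order Models for incompressible flows. arXiv:2512.04592; 2025.

[3] D. Amsallem, M. J. Zahr, C. Farhat. Nonlinear model order reduction based on local reduced-order bases. *International Journal for Numerical Methods in Engineering.* 2012; 92(10):891–916.

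[4] R. B. Klein, B. Sanderse. Structure-preserving hyper-reduction and temporal localization for reduced order models of incompressible flows. arXiv:2304.09229; 2023.

[5] Y. Kazashi, F. Nobile, E. Vidličková. Stability properties of a projector-splitting scheme for dynamical low rank approximation of random parabolic equations. arXiv:2006.05211; 2020.

[6] M. J. Grote, O. Lakkis, C. S. Santos. A posteriori error estimates for the wave equation with mesh change in the leapfrog method. arXiv:2411.16933; 2024.

[7] D. Liberzon. *Switching in Systems and Control.* Birkhäuser; 2003.

[8] R. D. Skeel. Variable step size destabilizes the Störmer/leapfrog/Verlet method. *BIT.* 1993; 33:172–175.

[9] T. J. R. Hughes. *The Finite Element Method: Linear Static and Dynamic Finite Element Analysis.* Prentice-Hall; 1987.

[10] J. E. Colgate, G. G. Schenkel. Passivity of a class of sampled-data systems: application to haptic interfaces. *Journal of Robotic Systems.* 1997; 14(1):37–47.

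[11] S. K. Zavriev, F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Computational Mathematics and Modeling.* 1993; 4:336–341.

[12] P. Ochs, Y. Chen, T. Brox, T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. *SIAM Journal on Imaging Sciences.* 2014; 7(2):1388–1419.

[13] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization.* 2016; 26(1):57–95.
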